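# The Optimal Dependence on the Number of Classes in Regression-Based Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing, Li and Wegkamp (2024) reduce linear discriminant analysis with $L$ classes to a multivariate response regression. Suppose that the regression matrix has $s$-sparse columns and that all squared Mahalanobis distances between classes are comparable to their maximum $\Delta\asymp1$. They bound the excess risk of a lasso-based classifier by $sL^2\log^2(n\vee p)/n$ and ask for the optimal dependence on $L$.

We show that this dependence is subpolynomial. Under mild conditions on the dimensions, the minimax excess risk is of exact order
$$\sqrt{\log L}\;e^{\sqrt{\Delta\log L}}\;\frac{s\log(ep/s)}{n}.$$
The original classifier attains this rate up to a factor $\log L$, and a correction of its intercepts attains it up to a constant. For growing $\Delta\le4\log L$, our upper and lower bounds match up to a power of $\Delta$.

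## 1 Introduction

Linear discriminant analysis (LDA) treats any number of classes with one formula, but the statistical price of additional classes is not well understood. This paper determines that price in a sparse high-dimensional model.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times[L]$, where $L\ge2$ and
$$\mathbb P(Y=k)=\pi_k,\qquad X\mid Y=k\ \sim\ \mathcal N(\mu_k,\Sigma_w),\qquad \mathbb EX=0. \tag{1.1}$$
Write $M=(\mu_1,\dots,\mu_L)$, $D_\pi=\mathrm{diag}(\pi)$ and $\Sigma=\mathrm{Cov}(X)$. With $B^*=\Sigma_w^{-1}M$, the Bayes rule is
$$g^*(x)=\arg\max_k\ \{x^\top B_k^*-\tfrac12\mu_k^\top B_k^*+\log\pi_k\}.$$
Its accuracy is $A^*=\mathbb P\{g^*(X)=Y\}\ge1/L$. The excess risk of a classifier $g$, given the training data, is $\mathcal R(g)=A^*-\mathbb P\{g(X)=Y\}$.

Regressing the class indicators on $X$ gives the coefficient matrix $B=\Sigma^{-1}MD_\pi$. Bing, Li and Wegkamp (2024), henceforth BLW, derive from the Woodbury identity that
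$$B^*=BH^{-1},\qquad H=D_\pi-B^\top\Sigma B=(D_\pi^{-1}+M^\top\Sigma_w^{-1}M)^{-1}. \tag{1.2}$$
Every regression estimator of $B$ therefore yields a classifier.

### 1.1 Existing approaches

The closest result is Corollary 7 of BLW. For balanced classes, comparable pairwise distances of constant order and $s$-sparse columns of $B$, their lasso-based rule $\widehat g$ satisfies
$$\mathbb E\,\mathcal R(\widehat g)\lesssim \frac{sL^2\log^2(n\vee p)}{n}. \tag{1.3}$$
Their argument builds on Theorem 12 of Bing and Wegkamp (2023). They leave the optimal dependence on $L$ open.

Cai and Zhang (2019) obtain minimax rates for two classes and upper bounds for a fixed number of classes. Mai, Yang and Zou (2019) and Gaynanova (2020) study row-sparse multi-class estimators. Luo and Qi (2015) let $L$ grow, with a factor $L^2$ in their bound on the relative error. Abramovich and Pensky (2019) also let $L$ grow and analyze the misclassification error itself. For row-sparse multinomial logistic regression, Abramovich, Grinshtein and Levy (2021) obtain the minimax rate $\sqrt{s\{L+\log(ep/s)\}/n}$, with improvements under an assumed margin condition. Levy and Abramovich (2023) treat other forms of sparsity in that model. None of these works gives a matching lower bound on the excess risk in model (1.1) with growing $L$.

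### 1.2 Our contributions

For $\Delta\asymp1$, our results are as follows.

**(a) A sharper bound for the same classifier.** With the assumptions and tuning of BLW, we replace (1.3) by
$$\mathbb E\,\mathcal R(\widehat g)\lesssim(\log L)^{3/2}e^{\sqrt{\Delta\log L}}\ \frac{s\log(n\vee p)}{n}. \tag{1.4}$$
This gains a factor $L^{2-o(1)}\log(n\vee p)$. The main tool is an excess risk inequality for arbitrary linear classifiers that scales with $A^*$ and involves no sum over pairs of classes.

**(b) A rate-optimal classifier.** A correction of the $L$ intercepts replaces $(\log L)^{3/2}$ by $(\log L)^{1/2}$.

**(c) A matching lower bound.** Both remaining factors, $\sqrt{\log L}$ and $e^{\sqrt{\Delta\log L}}$, are necessary. This answers the question of BLW.

Section 2 defines the classifiers and Section 3 states the guarantees. The proofs are in the appendices.

### 1.3 Notation

A single subscript on a matrix denotes a column. We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_w=\|\Sigma_w^{1/2}h\|$, and $\|\cdot\|_{1\to1}$ for the largest $\ell_1$-norm of a column. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Ties are broken by the smallest index.

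A constant $C_0>1$ is fixed throughout, and $c,C>0$ depend only on $C_0$. The letter $K$ denotes a quantity of the form $C(1+\Delta)^C$, so **$K$ is a constant when $\Delta\asymp1$**. These quantities may change from line to line. Finally,
$$\beta=12\,C_0^{3/2}\sqrt{\log L}.$$

## 2 Methodology

### 2.1 Estimation of the discriminant functions

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\{0,1\}^{n\times L}$ contain the features and the class indicators. Let $\widehat\pi_k$ and $\widehat\mu_k$ be the class frequencies and class averages. The procedure of BLW computes
$$\widehat B\in\arg\min_{B'}\ \frac1n\|\mathbf Y-\mathbf XB'\|_F^2+\lambda\sum_k\|B'_k\|_1,\qquad \widehat H=D_{\widehat\pi}-\frac1n\widehat B^\top\mathbf X^\top\mathbf X\widehat B,$$
sets $\widehat B^*=\widehat B\widehat H^+$, and classifies by
$$\widehat g(x)=\arg\max_k\ \{x^\top\widehat B_k^*-\tfrac12\widehat\mu_k^\top\widehat B_k^*+\log\widehat\pi_k\}. \tag{2.1}$$
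If a required statistic is undefined, for example because a class is unobserved, our classifiers return label 1.

### 2.2 Correction of the intercepts

With many classes, the points assigned to class $k$ can be centered at a distance of order $\sqrt{\log L}$ from $\mu_k$. An error in $\widehat B^*_k$ is magnified there. We estimate this effect and subtract it, in the spirit of the debiased lasso (Zhang and Zhang, 2014).

Compute $\widehat B^*$ from the first half of the sample. From the second half, compute the frequencies $\widetilde\pi_k$, the class averages $\widetilde M=(\widetilde\mu_1,\dots,\widetilde\mu_L)$ and the unbiased pooled covariance matrix $\widetilde\Sigma_w$. Form the $L\times L$ matrices
$$\Gamma=\widehat B^{*\top}\widetilde\Sigma_w\widehat B^*,\qquad F=\widehat B^{*\top}\widetilde M-\Gamma.$$
For each $k$, let $\zeta\sim\mathcal N(\Gamma_k,\Gamma)$ and $U_j=\zeta_j-\Gamma_{jj}/2+\log\widetilde\pi_j$, and define
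$$q_{kj}=\frac{\mathbb E_\zeta\big[e^{\beta(U_k-\max_iU_i)}\,1\{\arg\max_iU_i=j\}\big]}{\mathbb E_\zeta\, e^{\beta(U_k-\max_iU_i)}}. \tag{2.2}$$
These weights describe which classes compete with class $k$ in the fitted model. The corrected classifier is
$$\widetilde g(x)=\arg\max_k\Big\{x^\top\widehat B_k^*-\tfrac12\Gamma_{kk}+\log\widetilde\pi_k+\beta\sum_jq_{kj}(F_{kk}-F_{jk})\Big\}. \tag{2.3}$$

## 3 Theoretical guarantees

Put $m_k=\Sigma_w^{-1/2}\mu_k$ and let $\Delta\ge1/C_0$. The following conditions are Assumptions 1–3 of BLW, with $\Delta$ allowed to be an upper bound on the largest squared distance.

**Assumption 1.** $1/(C_0L)\le\pi_k\le C_0/L$ for all $k$.

**Assumption 2.** $\Delta/C_0\le\|m_k-m_\ell\|^2\le\Delta$ for all $k\ne\ell$.

**Assumption 3.** $\lambda_{\min}(\Sigma_w)\ge1/C_0$ and $\max_j[\Sigma_w]_{jj}\le C_0$.

Since $\sum_j\pi_jm_j=0$, we have $\|m_k\|\le\sqrt\Delta$. For $1\le s\le p$, let $\mathcal P(s,\Delta)$ be the set of models (1.1) that satisfy Assumptions 1–3 and $\max_k\|B_k\|_0\le s$.

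### 3.1 A reduction scheme for the excess risk

We use the coordinates $z=\Sigma_w^{-1/2}x$. Let $P_k=\mathcal N(m_k,I_p)$, with expectation $\mathbb E_k$, and let $\gamma=\mathcal N(0,I_p)$. Define
$$S_k(z)=m_k^\top z-\tfrac12\|m_k\|^2+\log\pi_k,\qquad S_{\max}=\max_kS_k.$$
Then $\pi_k\,dP_k=e^{S_k}d\gamma$, and hence
$$A^*=\int e^{S_{\max}}\,d\gamma,\qquad \mathcal R(g)=\int(e^{S_{\max}}-e^{S_g})\,d\gamma\le A^*. \tag{3.1}$$
We replace the indicator of the $k$th Bayes cell by the weight
$$w_k=\exp\{\beta(S_k-S_{\max})\}.$$
Let $\nu_k$ be the probability measure proportional to $w_k\,dP_k$, let $v_k$ be its mean, and put $\alpha_k=\pi_k\mathbb E_kw_k$.

**Theorem 1.** *Under Assumptions 1 and 2, let $g=\arg\max_k(S_k+\xi_k)$, where each $\xi_k$ is affine with gradient $u_k$. Put $\rho_k=\|u_k\|+|\xi_k(v_k)|$.*

*(a) We have $\sum_k\alpha_k\le CA^*$. If $\max_k\rho_k\le1/\beta$, then*
$$\mathcal R(g)\le K\beta\sum_k\alpha_k\rho_k^2.$$

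*(b) Without any restriction on the $\xi_k$,*
$$\mathcal R(g)\le K\beta A^*\max_k\{\beta\|u_k\|+|\xi_k(m_k)|\}^2.$$

*Proof.* See Appendix A.1.

The proof uses a weighted form of Nazarov's argument for the Gaussian surface area of polytopes (Nazarov, 2003; Klivans, O'Donnell and Servedio, 2008). The weights $w_k$ allow us to retain the factor $A^*$.

To bound that factor, define
$$\psi=\begin{cases}\exp\big(\sqrt{\Delta\log L}-\Delta/4\big),&\Delta\le4\log L,\\ L,&\Delta>4\log L.\end{cases}$$

**Proposition 2.** *Under Assumptions 1 and 2, $A^*\le2C_0\psi/L$.*

*Proof.* This is a classical comparison with the regular simplex, by the method of Slepian (1962). See Appendix A.2.

### 3.2 Guarantees under entry-wise $\ell_1$-regularization

Fix any $d\ge s\log(ep/s)+\log n$ and set
$$\varepsilon=\sqrt{Ld/n},\qquad \lambda=K_1\sqrt{d/(snL)}. \tag{3.2}$$
Here $K_1$ is a sufficiently large quantity of type $K$, on whose choice the later constants may depend. For $\Delta\asymp1$, taking $d=4s\log(n\vee p)$ gives the tuning of BLW, which does not require knowledge of $s$.

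**Proposition 3.** *Consider a model in $\mathcal P(s,\Delta)$, and suppose that $\varepsilon\le1/K$ for a sufficiently large $K$. With probability at least $1-C/n$, the matrix $\widehat H$ is invertible and, for all $k$,*
$$\|\widehat B_k^*-B_k^*\|_w+|\widehat\mu_k^\top\widehat B_k^*-\mu_k^\top B_k^*|+|\log(\widehat\pi_k/\pi_k)|\le K\varepsilon.$$

*Proof.* See Appendix A.3.

This is a column-wise version of the estimation bounds of BLW. The improvement from $\log p$ to $\log(ep/s)$ follows an idea of Bellec, Lecué and Tsybakov (2018).

**Theorem 4.** *For every model in $\mathcal P(s,\Delta)$, the classifier (2.1) satisfies*
$$\mathbb E\,\mathcal R(\widehat g)\le K(\log L)^{3/2}A^*\frac{Ld}{n}\le K(\log L)^{3/2}\,\psi\,\frac dn.$$

*Proof.* See Appendix A.4.

This proves (1.4). The intercept correction removes a factor $\log L$.

**Theorem 5.** *Suppose that $n\ge KLd\log^2L$ for a sufficiently large $K$. For every model in $\mathcal P(s,\Delta)$, the classifier (2.3) satisfies*
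$$\mathbb E\,\mathcal R(\widetilde g)\le K\sqrt{\log L}\,A^*\frac{Ld}{n}\le K\sqrt{\log L}\,\psi\,\frac dn.$$

*Proof.* See Appendix A.5.

When $\Delta\asymp1$ and $L\to\infty$, the Bayes accuracy tends to zero, so the first inequality in each theorem is the more informative one. It shows that a fraction $1-o(1)$ of the Bayes accuracy is attained once the sample size per class exceeds $d$ by a power of $\log L$.

**Remark 1 (Low rank).** The choice $s=p$ imposes no structure on $B$. For $\Delta\asymp1$, Theorem 4 then gives the rate $L^{o(1)}(p+\log n)/n$. For every rank $r$, this is smaller than the bound $(p+L)rL\log^2(n)/n$ that Corollary 9 of BLW gives for their reduced-rank classifier.

### 3.3 A matching minimax lower bound

Let $\mathfrak M=\inf_g\sup_{\mathcal P(s,\Delta)}\mathbb E\,\mathcal R(g)$, where the infimum is over all classifiers built from the sample.

**Theorem 6.** *There are $L_0$ and $s_0$, depending only on $C_0$, such that if $L\ge L_0$, $s\ge s_0$, $p\ge2L$ and $\Delta\le4\log L$, then*
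$$\mathfrak M\ge\frac{\sqrt{\log L}\,\psi}{K}\min\Big\{\frac{s\log(ep/s)}n,\ \frac1{L\log L}\Big\}.$$

*Proof.* See Appendix A.6.

Theorems 5 and 6, with $d=s\log(ep/s)+\log n$, give our main conclusion.

**Corollary 7.** *Under the conditions of Theorem 6, suppose that $\log n\le C_0s\log(ep/s)$ and that $n\ge KLs\log(ep/s)\log^2L$ for a sufficiently large $K$. Then*
$$\frac1K\sqrt{\log L}\,\psi\,\frac{s\log(ep/s)}n\le\mathfrak M\le K\sqrt{\log L}\,\psi\,\frac{s\log(ep/s)}n.$$
*In particular, for $\Delta\asymp1$,*
$$\mathfrak M\asymp\sqrt{\log L}\;e^{\sqrt{\Delta\log L}}\;\frac{s\log(ep/s)}n.$$

The condition on $\log n$ holds whenever $n\le p^{C_0}$. For $\Delta\asymp1$, the sample size condition holds whenever the bound (1.3) tends to zero.

If $\Delta=4a^2\log L$ with fixed $a\in(0,1]$, the optimal dependence on $L$ is $L^{2a-a^2}$, up to powers of $\log L$. We make no optimality claim for $\Delta>4\log L$, for smaller sample sizes, or under a rank constraint.

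## A Main proofs

The proofs use Lemmas 8–11 and the standard inequalities collected in Appendix B. Write $D_k=S_k-\max_{j\ne k}S_j$ and $a_0=3+2\sqrt{C_0}$.

### A.1 Proof of Theorem 1

*Part (a).* The bound on $\sum_k\alpha_k$ is Lemma 9.

Consider a point at which $g^*=k$ and $g=\ell\ne k$. There $0\le S_k-S_\ell\le\xi_\ell-\xi_k$. Choose $j\in\{k,\ell\}$ to maximize $|\xi_j|$. Then
$$|D_j|\le S_k-S_\ell\le2|\xi_j|,\qquad e^{S_k}-e^{S_\ell}\le e^{S_k}(S_k-S_\ell)\le2|\xi_j|e^{S_j+2|\xi_j|}.$$
By (3.1),
$$\mathcal R(g)\le2\sum_k\pi_k\,\mathbb E_k\big[|\xi_k|e^{2|\xi_k|}1\{|D_k|\le2|\xi_k|\}\big]. \tag{A.1}$$

Terms with $\rho_k=0$ vanish, so fix $k$ with $\rho_k>0$. The measure $e^{\pm a_0\xi_k/\rho_k}dP_k$ is a multiple of $\mathcal N(m_k\pm a_0u_k/\rho_k,I_p)$, whose mean lies within distance $a_0$ of $m_k$. Lemma 10 therefore gives, for $r>0$,
$$\mathbb E_k\big[e^{\pm a_0\xi_k/\rho_k}1\{|D_k|\le r\}\big]\le K\beta r\,e^{\sqrt{C_0}\beta r}\,\mathbb E_k\big[e^{\pm a_0\xi_k/\rho_k}w_k\big].$$
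By Lemma 8, the last expectation is at most $e^{a_0+a_0^2/2}\mathbb E_kw_k$. Take $r=2i\rho_k$ for an integer $i\ge1$. Markov's inequality and $\beta\rho_k\le1$ give
$$P_k\{|\xi_k|\ge(i-1)\rho_k,\ |D_k|\le2i\rho_k\}\le K\beta\, i\rho_k\,e^{-3i}\,\mathbb E_kw_k.$$
Split the $k$th expectation in (A.1) according to $(i-1)\rho_k\le|\xi_k|<i\rho_k$. Since $\rho_k\le1$, that expectation is at most $K\beta\rho_k^2\,\mathbb E_kw_k\sum_ii^2e^{-i}$. This proves (a).

*Part (b).* Put $\bar\rho=\max_k\{\beta\|u_k\|+|\xi_k(m_k)|\}$. Lemma 8 gives $\|v_k-m_k\|\le\beta\sqrt\Delta$, so $\rho_k\le(1+\sqrt\Delta)\bar\rho$. If $(1+\sqrt\Delta)\bar\rho\le1/\beta$, part (a) applies.

Otherwise $1\le K\beta\bar\rho$. The integrand of $\mathcal R(g)$ in (3.1) is at most $2e^{S_{\max}}\max_j|\xi_j|$. For each $k$, we have $|\xi_j(m_k)|\le|\xi_j(m_j)|+\sqrt\Delta\|u_j\|\le K\bar\rho$, and hence
$$\max_j|\xi_j(z)|\le K\bar\rho+\sum_j\big(|u_j^\top(z-m_k)|-\bar\rho\big)_+.$$
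Since $\|u_j\|\le\bar\rho/\beta$, the sum has $P_k$-expectation at most $2L\bar\rho\,\varphi(\beta)\le\bar\rho/L$. Integrate over $\{g^*=k\}$ against $\pi_kP_k$ and sum over $k$. This gives
$$\mathcal R(g)\le K\bar\rho(A^*+1/L)\le K\bar\rho A^*\le K\beta\bar\rho^2A^*.\qquad\square$$

### A.2 Proof of Proposition 2

We may assume $\Delta\le4\log L$. Put $\delta^2=\Delta/2$. Let $G(t)=(1-t)G+t\delta^2I_L$, where $G$ is the Gram matrix of the $m_k$. Let $V(t)$ be Gaussian with covariance $G(t)$ and coordinate means $-G_{kk}(t)/2$.

For $r\ge1$, the function $f(x)=(\sum_ke^{rx_k})^{1/r}$ satisfies $\sum_\ell\partial_{k\ell}f=\partial_kf$, and $\partial_{k\ell}f\le0$ for $k\ne\ell$. Gaussian interpolation gives
$$\frac d{dt}\mathbb Ef(V(t))=-\frac14\sum_{k\ne\ell}\big(\Delta-\|m_k-m_\ell\|^2\big)\,\mathbb E\,\partial_{k\ell}f(V(t))\ge0.$$
Let $r\to\infty$. With independent standard normal $N_k$ and $b=\sqrt{2\log L}\ge\delta$, we obtain from (3.1)
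$$\frac{LA^*}{C_0}\le\mathbb E\max_ke^{\delta N_k-\delta^2/2}\le e^{\delta b-\delta^2/2}+L\bar\Phi(b-\delta)\le2e^{\delta b-\delta^2/2}=2\psi.\qquad\square$$

### A.3 Proof of Proposition 3

We use the norm $\|h\|_\diamond=\|h\|_w+\|h\|_1/\sqrt s$ and its dual $\|\cdot\|_\diamond^*$. Each probabilistic bound below fails with probability at most $Cn^{-3}$. Since $L\le n$, they hold simultaneously for all classes and pairs of classes with probability at least $1-C/n$.

Bernstein's inequality gives $|\widehat\pi_k-\pi_k|\le C\varepsilon/L$. Thus $|\log(\widehat\pi_k/\pi_k)|\le C\varepsilon$, and every class has at least $cn/L$ observations.

*Step 1: the regression noise.* Fix $k$ and put $e_i=\mathbf Y_{ik}-X_i^\top B_k$. Then $\mathbb E[X_ie_i]=0$ and
$$\|B_k\|_w^2\le B_k^\top\Sigma B_k=\pi_k^2\mu_k^\top\Sigma^{-1}\mu_k\le\pi_k^2\Delta.$$
Choose a unit vector $o$ whose span contains $\Sigma_w^{1/2}B_k$. Write
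$$\Sigma_w^{-1/2}X_i=(m_{Y_i}+\zeta_io)+W_i,$$
where $\zeta_i$ is standard normal and $W_i\sim\mathcal N(0,I-oo^\top)$. The variables $Y_i,\zeta_i,W_i$ are independent, and $e_i$ is a function of $(Y_i,\zeta_i)$.

Consequently $V_i=(m_{Y_i}+\zeta_io)e_i$ is centered. Since $|e_i|\le\mathbf Y_{ik}+K(1+|\zeta_i|)/L$, we have $\mathbb E\|V_i\|^j+\mathbb Ee_i^{2j}\le j!K^j/L$ for all $j\ge1$. Bernstein's inequality gives
$$\Big\|\frac1n\sum_iV_i\Big\|\le K\sqrt{\frac{\log n}{nL}},\qquad \frac1n\sum_ie_i^2\le\frac KL.$$
Given $e$, the vector $n^{-1}\sum_ie_i\Sigma_w^{1/2}W_i$ is centered Gaussian with covariance at most $n^{-2}\|e\|^2\Sigma_w$. By Lemma 11 and the choice of $K_1$,
$$\|n^{-1}\mathbf X^\top e\|_\diamond^*\le K\sqrt{d/(nL)}\le\lambda\sqrt s/4.$$

*Step 2: the lasso error.* Let $h=\widehat B_k-B_k$ and let $J$ be the support of $B_k$. Optimality of $\widehat B_k$ gives
$$\frac1n\|\mathbf Xh\|^2\le\frac\lambda2\big(\sqrt s\|h\|_w+\|h\|_1\big)+\lambda\big(2\|h_J\|_1-\|h\|_1\big).$$
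As $\|h_J\|_1\le\sqrt{C_0s}\|h\|_w$, it follows that
$$\frac1n\|\mathbf Xh\|^2+\frac\lambda2\|h\|_1\le C\lambda\sqrt s\|h\|_w.$$
In particular, $h$ lies in the cone $\|h\|_\diamond\le C\|h\|_w$.

Projecting $\mathbf Xh$ off the columns of $\mathbf Y$ shows that $\|\mathbf Xh\|\ge\|\mathbf W\Sigma_w^{1/2}h\|$, where, given the labels, $\mathbf W$ is an $(n-L)\times p$ standard Gaussian matrix. By Lemma 11, the set $\{\Sigma_w^{1/2}h:\|h\|_w=1,\ \|h\|_\diamond\le C\}$ has Gaussian width at most $C\sqrt d$. Gordon's inequality gives $\|\mathbf Xh\|\ge\sqrt n\|h\|_w/2$ throughout the cone. Therefore
$$\|\widehat B_k-B_k\|_\diamond+n^{-1/2}\|\mathbf X(\widehat B_k-B_k)\|\le C\lambda\sqrt s\le K\varepsilon/L. \tag{A.2}$$

*Step 3: the directions.* Put $\widehat\Sigma=\mathbf X^\top\mathbf X/n$. The variables $X^\top B_j$ have sub-Gaussian norm at most $K/L$. By Bernstein's inequality,
$$|B_j^\top(\widehat\Sigma-\Sigma)B_k|\le K\varepsilon/L^2,\qquad n^{-1/2}\|\mathbf XB_j\|\le K/L.$$
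Together with (A.2), this bounds every entry of $\widehat B^\top\widehat\Sigma\widehat B-B^\top\Sigma B$ by $K\varepsilon/L^2$. Hence $\|\widehat H-H\|_{1\to1}\le K\varepsilon/L$.

By (1.2), $\|H^{-1}\|_{1\to1}\le(C_0+\Delta)L$. Since $\varepsilon$ is small, a Neumann series shows that $\widehat H$ is invertible with $\|\widehat H^{-1}\|_{1\to1}\le KL$. As in BLW, write
$$\widehat B^*-B^*=(\widehat B-B)\widehat H^{-1}+B^*(H-\widehat H)\widehat H^{-1}.$$
Its $k$th column has the form
$$\widehat B_k^*-B_k^*=(\widehat B-B)a+B^*a',\qquad \|a\|_1\le KL,\quad\|a'\|_1\le K\varepsilon. \tag{A.3}$$
Now (A.2) and $\|B_j^*\|_w\le\sqrt\Delta$ give $\|\widehat B_k^*-B_k^*\|_w\le K\varepsilon$.

*Step 4: the intercepts.* Given the labels, $\widehat\mu_k-\mu_k$ is centered Gaussian with covariance at most $C(L/n)\Sigma_w$. Lemma 11 and the Gaussian tail bound give
$$\|\widehat\mu_k-\mu_k\|_\diamond^*\le C\varepsilon,\qquad |(\widehat\mu_k-\mu_k)^\top B_j^*|\le K\varepsilon.$$
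By (A.2) and (A.3), $|(\widehat\mu_k-\mu_k)^\top\widehat B_k^*|\le K\varepsilon$. Finally, $|\mu_k^\top(\widehat B_k^*-B_k^*)|\le\sqrt\Delta\|\widehat B_k^*-B_k^*\|_w\le K\varepsilon$. $\square$

### A.4 Proof of Theorem 4

If $\varepsilon>1/K$, the first inequality follows from $\mathcal R\le A^*$. Otherwise, on the event of Proposition 3, the score errors of (2.1) satisfy $\|u_k\|+|\xi_k(m_k)|\le K\varepsilon$. Theorem 1(b) and (3.1) give
$$\mathbb E\,\mathcal R(\widehat g)\le K\beta^3A^*\varepsilon^2+CA^*/n\le K\beta^3A^*\varepsilon^2.$$
The second inequality follows from Proposition 2. $\square$

### A.5 Proof of Theorem 5

The sample size condition says that $K\beta^2\varepsilon\le1$ for a sufficiently large $K$. Also $\beta^2\le C\log n\le Cd$.

Put $\widehat m_k=\Sigma_w^{1/2}\widehat B_k^*$ and $u_k=\widehat m_k-m_k$. Let $R$ be the compression of $\Sigma_w^{-1/2}\widetilde\Sigma_w\Sigma_w^{-1/2}$ to the span of $\widehat m_1,\dots,\widehat m_L$. Given the first half and the labels, $R$ is a normalized standard Wishart matrix of dimension at most $L$.

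By Proposition 3 and the inequalities in Appendix B.1, there is an event $\mathcal E$ of probability at least $1-C/n$ on which, for all $k$,
$$\|u_k\|+|\log(\widetilde\pi_k/\pi_k)|\le K\varepsilon,\qquad \|R-I\|_{\rm op}\le C\sqrt{\frac{L+\log n}n}\le\frac{C\varepsilon}\beta. \tag{A.4}$$
This event belongs to the $\sigma$-field $\mathcal G$ generated by the first half, the labels and $\widetilde\Sigma_w$. We work on $\mathcal E$.

*Step 1: the fitted cells have nearly the correct centers.* The vectors $m_k^\circ=R^{1/2}\widehat m_k$ have Gram matrix $\Gamma$ and satisfy $\|m_k^\circ-m_k\|\le K\varepsilon$. Define $S_k^\circ,\nu_k^\circ,v_k^\circ$ from these means and the priors $\widetilde\pi$, and let $g^\circ=\arg\max_kS_k^\circ$. Then (2.2) says that $q_{kj}=\nu_k^\circ\{g^\circ=j\}$. By Lemma 8,
$$v_k^\circ=m_k^\circ+\beta\sum_jq_{kj}(m_k^\circ-m_j^\circ),\qquad \|v_k\|+\|v_k^\circ\|\le K\beta. \tag{A.5}$$

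Each affine function $S_j^\circ-S_j$ has gradient and constant term of size at most $K\varepsilon$. By the sub-Gaussian bound in Lemma 8 and a union bound over $j$, the set
$$E=\{\max_j|S_j^\circ-S_j|\le K\beta\varepsilon\}$$
has probability at least $1/2$ under both $\nu_k$ and $\nu_k^\circ$.

The density of $\nu_k$ with respect to $\gamma$ is proportional to $\exp\{(1+\beta)S_k-\beta S_{\max}\}$, and likewise for $\nu_k^\circ$. On $E$, the two exponents differ by at most $K\beta^2\varepsilon\le1$. Hence
$$\nu_k(\cdot\mid E)\le2\nu_k,\qquad \nu_k(\cdot\mid E)\le e^2\nu_k^\circ(\cdot\mid E)\le2e^2\nu_k^\circ.$$
For a unit vector $o$, integrate
$$|o^\top(v_k-v_k^\circ)|\le|o^\top(z-v_k)|+|o^\top(z-v_k^\circ)|$$
against $\nu_k(\cdot\mid E)$. By Lemma 8, $o^\top z$ has variance at most one under both $\nu_k$ and $\nu_k^\circ$. We conclude that $\|v_k-v_k^\circ\|\le2+2e^2$.

Put $y_k=\beta\sum_jq_{kj}(\widehat m_k-\widehat m_j)$. By (A.5),
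$$\|y_k\|\le K\beta,\qquad \|v_k-m_k-y_k\|\le K. \tag{A.6}$$

*Step 2: the score error at $v_k$.* Let $\bar z_k=\Sigma_w^{-1/2}\widetilde\mu_k$. Since $F_{jk}=\widehat m_j^\top(\bar z_k-R\widehat m_k)$, the correction in (2.3) equals $y_k^\top(\bar z_k-R\widehat m_k)$. The score error of (2.3) has gradient $u_k$, and expanding it gives
$$\xi_k(v_k)=u_k^\top(v_k-m_k-y_k)-\tfrac12\|u_k\|^2-(y_k+\tfrac12\widehat m_k)^\top(R-I)\widehat m_k+\log\frac{\widetilde\pi_k}{\pi_k}+\chi_k,$$
where $\chi_k=y_k^\top(\bar z_k-m_k)$. By (A.4) and (A.6), $\rho_k\le K\varepsilon+|\chi_k|$.

*Step 3: conclusion.* Given the labels, the class averages are independent of the pooled covariance matrix, and $y_k$ is $\mathcal G$-measurable. Thus, given $\mathcal G$, the variable $\chi_k$ is centered Gaussian with variance at most $K\beta^2L/n\le K\varepsilon^2$.

With conditional probability at least $1-1/n$,
$$\max_k|\chi_k|\le K\beta\sqrt{L\log(n)/n}\le K\beta\varepsilon,$$
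and then $\max_k\rho_k\le1/\beta$. The weights $\alpha_k$ are deterministic, so Theorem 1(a) gives
$$\mathbb E\,\mathcal R(\widetilde g)\le K\beta\sum_k\alpha_k\big(\varepsilon^2+\mathbb E[\chi_k^21_{\mathcal E}]\big)+\frac{CA^*}n\le K\beta A^*\varepsilon^2.$$
Proposition 2 completes the proof. $\square$

**Remark 2 (Computation).** The weights (2.2) can be approximated by independent Monte Carlo draws. An $\ell_1$-error of $1/\beta$ in each row changes $y_k$ by at most $K$, so (A.6) and the theorem remain valid. On $\mathcal E$, Jensen's inequality bounds the denominator in (2.2) from below by $L^{-K}$. By Hoeffding's inequality, $KL^K\log n$ draws suffice. For $\Delta\asymp1$, the procedure thus runs in polynomial time.

### A.6 Proof of Theorem 6

We perturb a regular simplex. For a sufficiently small constant $c_*$, put
$$\omega^2=c_*\min\Big\{\frac{Ls\log(ep/s)}n,\ \frac1{\log L}\Big\},\qquad \delta=\sqrt{\Delta/2}-\omega.$$
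Then $c\le\delta\le\sqrt{2\log L}$. The constants $c,C$ below do not depend on $c_*$.

*Step 1: a packing.* For $D\le N/4$, there are at least $\exp\{0.2D\log(N/D)\}$ vectors in $\{0,1\}^N$ with $D$ ones and pairwise Hamming distances above $D/2$ (Massart, 2007, Lemma 4.10). Take $N=p-L$ and $D=\lfloor s/8\rfloor$, and rescale. We obtain a set $\mathcal V$ of $D$-sparse vectors of norm $\omega$, with pairwise inner products at most $3\omega^2/4$ and $\log|\mathcal V|\ge cs\log(ep/s)$.

Let $L'=\lfloor L/3\rfloor$. Choose a maximal family of words in $\mathcal V^{L'}$ any two of which differ in at least $L'/2$ positions. It has at least $(|\mathcal V|/4)^{L'/2}$ members. For $s\ge s_0$, its log-cardinality is therefore at least $cLs\log(ep/s)$.

Extend each word $(\theta_1,\dots,\theta_{L'})$ to a matrix $\Theta=(\theta_1,\dots,\theta_L)$ by setting $\theta_{L'+k}=-\theta_k$ for $k\le L'$ and $\theta_\ell=0$ for $\ell>2L'$. Then $\Theta\mathbf 1=0$.

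*Step 2: models with sparse $B$.* Let $\Pi=I_L-\mathbf1\mathbf1^\top/L$. Its columns form a regular simplex, but they are not sparse. We compensate through the choice of $\Sigma_w$.

For all large $L$, there is a 4-regular graph on $L$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $3.6$ (Friedman, 2008). Let $T$ be a fixed power of its transition matrix, and put
$$W=I_L-T+\mathbf1\mathbf1^\top/L,\qquad \Sigma_w=\mathrm{diag}(W^{-2},I_{p-L}).$$
For a large enough power, depending only on $C_0$, the matrix $W$ is positive definite and Assumption 3 holds. Moreover, $W\Pi=I_L-T$ has at most $C$ nonzero entries per column.

Let $x_0=\delta^2/L$ and
$$\Lambda=\begin{pmatrix}\delta\Pi\\ \Theta\end{pmatrix},\qquad G=\frac{\Lambda^\top\Lambda}L=x_0\Pi+\frac{\Theta^\top\Theta}L.$$
For large $L_0$ and small $c_*$, we have $\|G\|_{\rm op}\le x_0+\omega^2\le1/8$. On $[0,1/8]$, the function
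$$f(x)=\frac2{1+x_0+\sqrt{(1+x_0)^2-4x}}$$
is $C$-Lipschitz and satisfies $f(x_0)=1$ and $f(x)/\{1+xf(x)^2\}=1/(1+x_0)$.

Take uniform priors and $(m_1,\dots,m_L)=\Lambda f(G)$. These means sum to zero because $\Lambda\mathbf1=0$. By (1.2),
$$B=\frac1L\Sigma_w^{-1/2}\Lambda f(G)\{I+Gf(G)^2\}^{-1}=\frac1{L(1+x_0)}\begin{pmatrix}\delta(I_L-T)\\ \Theta\end{pmatrix}.$$
For $s\ge s_0$, this matrix has $s$-sparse columns.

Let $\mathbf e_k$ be the $k$th basis vector and put $r_k=m_k-\Lambda_k=\Lambda\{f(G)-I\}\Pi\mathbf e_k$. Then
$$\|r_k\|\le C\sqrt L\,\|(G-x_0I)\Pi\mathbf e_k\|=C\|\Theta^\top\theta_k\|/\sqrt L\le C\omega^2. \tag{A.7}$$
Consequently $\|m_k-m_\ell\|=\sqrt\Delta-\sqrt2\,\omega+O(\omega^2)$ for $k\ne\ell$, and Assumption 2 holds for small $c_*$. All these models belong to $\mathcal P(s,\Delta)$.

*Step 3: no classifier is good for two models.* Fix distinct $\Theta,\Theta'$, and mark quantities of the second model with a prime. We bound $\inf_g\{\mathcal R_\Theta(g)+\mathcal R_{\Theta'}(g)\}$ from below.

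A common translation of all means does not change this infimum, so we may take $m_j=(\delta\mathbf e_j,\theta_j)+r_j$. For $z=(x,y)\in\mathbb R^L\times\mathbb R^{p-L}$, write
$$S_j=V_j-\delta^2/2-\log L+\eta_j,\qquad V_j=\delta x_j+\theta_j^\top y.$$
By (A.7), $|\eta_j-r_j^\top z|\le C\delta\omega^2\le\omega/4$. The event $\mathcal B=\{\max_j(|\eta_j|\vee|\eta_j'|)>\omega/2\}$ therefore satisfies
$$\gamma(\mathcal B)\le4Le^{-c/\omega^2}\le\omega^2.$$

Let $c_1>0$ be an absolute lower bound on $\mathbb P(N_1\ge3,N_2\le-3)$ for standard bivariate normal pairs with correlation in $[0,3/4]$. Define $t_0$ by $\bar\Phi(t_0)=c_1/(2L)$, and let $t=t_0\sqrt{1+\omega^2/\delta^2}$. Then $t_0\asymp\sqrt{\log L}$ and $t^2\le t_0^2+C$.

For $k\le L'$ with $\theta_k\ne\theta_k'$ and for $\ell>2L'$, let $\mathcal F_{k\ell}$ be the event that

1. $\theta_k^\top y\ge3\omega$ and $\theta_k'^\top y\le-3\omega$;
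2. $V_j<\delta t$ for every $j\notin\{k,\ell\}$;
3. $t\le x_\ell\le t+1/t$ and $0\le x_\ell-x_k\le\omega/\delta$.

Under $\gamma$, the first condition has probability at least $c_1$. The second fails with probability at most $L\bar\Phi(t_0)=c_1/2$. The third is independent of the first two. Since $\varphi(t_0)\ge t_0\bar\Phi(t_0)$,
$$\gamma(\mathcal F_{k\ell})\ge\frac{c_1\omega}{2\delta t}\,\varphi(t+1/t)^2\ge\frac{c\,\omega t_0}{\delta L^2}.$$

On $\mathcal F_{k\ell}$, we have
$$V_k\ge V_\ell+2\omega,\qquad V_\ell\ge\delta t>V_j\quad(j\ne k,\ell),\qquad V_k'\le V_\ell'-3\omega.$$
Thus $k$ and $\ell$ index the largest and second largest $V_j$, and the events are disjoint. There are at least $cL^2$ of them. As $t_0/\delta\ge c$ and $\omega$ is small, their union has probability at least $c\omega t_0/\delta$ even after $\mathcal B$ is removed.

On $\mathcal F_{k\ell}\setminus\mathcal B$, we have $S_k\ge S_j+\omega$ for all $j\ne k$, while $S_\ell'\ge S_k'+\omega$. Both $e^{S_k}$ and $e^{S_\ell'}$ are at least $ce^{\delta t_0-\delta^2/2}/L$. A prediction other than $k$ thus loses at least $c\omega e^{\delta t_0-\delta^2/2}/L$ in the first model, and the prediction $k$ loses this much in the second. By (3.1), every $g$ satisfies
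$$\mathcal R_\Theta(g)+\mathcal R_{\Theta'}(g)\ge\frac{c\,\omega^2t_0}{\delta L}\,e^{\delta t_0-\delta^2/2}=:2\varrho. \tag{A.8}$$

With $b=\sqrt{2\log L}$, Mills' inequality gives $t_0\ge b-C\log(e+b)/b$. The function $\log(e+x)/x$ is decreasing, $\delta\le b$ and $\omega b\le1$. Hence
$$\delta t_0-\delta^2/2\ge\sqrt{\Delta\log L}-\Delta/4-C\log(e+\delta),$$
and so $\varrho\ge\omega^2\sqrt{\log L}\,\psi/(KL)$.

*Step 4: testing.* All the models share $\Sigma_w$ and $\pi$. The Kullback–Leibler divergence between any two sample distributions is at most
$$\frac n2\max_k\|m_k-m_k'\|^2\le5n\omega^2\le5c_*Ls\log(ep/s).$$
For small $c_*$, Step 1 and Fano's inequality show that every estimator of $\Theta$ errs with average probability at least $1/2$.

Given a learned classifier $g$, estimate $\Theta$ by a minimizer of $\mathcal R_\Theta(g)$ over the packing. By (A.8), this estimator is correct whenever the true excess risk is below $\varrho$. Therefore $\mathfrak M\ge\varrho/2$. $\square$

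## B Technical lemmas

**Lemma 8.** *For arbitrary means and positive priors, and every $u\in\mathbb R^p$,*
$$v_k=m_k+\beta\sum_j\nu_k\{g^*=j\}(m_k-m_j),\qquad \int e^{u^\top(z-v_k)}\,d\nu_k\le e^{\|u\|^2/2}.$$

*Proof.* The function $w_k$ is Lipschitz, with gradient $\beta w_k(m_k-m_{g^*})$ almost everywhere. Gaussian integration by parts gives the first identity.

Since $w_k$ is log-concave, Prékopa's theorem shows that $f(u)=\log\mathbb E_kw_k(Z+u)$ is concave. Its gradient at zero is $v_k-m_k$. Therefore
$$\log\int e^{u^\top(z-m_k)}\,d\nu_k=\tfrac12\|u\|^2+f(u)-f(0)\le\tfrac12\|u\|^2+u^\top(v_k-m_k).\qquad\square$$

**Lemma 9.** *Under Assumption 2, $\sum_k\alpha_k\le CA^*$.*

*Proof.* Partition the classes into at most $2C_0+1$ groups, within each of which $\|m_k\|^2$ varies by at most $\Delta/(2C_0)$. For distinct $j,k$ in a group $J$,
$$m_k^\top(m_k-m_j)=\tfrac12\big(\|m_k-m_j\|^2+\|m_k\|^2-\|m_j\|^2\big)\ge\Delta/(4C_0).$$
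Put $\bar w_k=\exp\{\beta(S_k-\max_{j\in J}S_j)\}$, so that $w_k\le\bar w_k\le1$. Let $\mathcal C_k=\{\bar w_k=1\}$ and $b=\sqrt{2\log L}\ge1$. Integration by parts in the direction $m_k$ gives
$$\frac{\beta\Delta}{4C_0}\{\mathbb E_k\bar w_k-P_k(\mathcal C_k)\}\le\mathbb E_k[m_k^\top(Z-m_k)\bar w_k]\le\sqrt\Delta\,\{b\,\mathbb E_k\bar w_k+\varphi(b)\}.$$
The last step uses $\mathbb E[N1\{N>b\}]=\varphi(b)$ for standard normal $N$.

Since $\beta\sqrt\Delta/(4C_0)\ge2b$, we obtain $\mathbb E_k\bar w_k\le2P_k(\mathcal C_k)+1/L$. Within a group, the sets $\mathcal C_k$ are disjoint up to null sets, so $\sum_{k\in J}\pi_kP_k(\mathcal C_k)\le A^*$. Sum over the groups and use $1/L\le A^*$. $\square$

**Lemma 10.** *Under Assumptions 1 and 2, let $Q=\mathcal N(m,I_p)$ with $\|m-m_k\|\le a_0$. For every $r>0$,*
$$Q\{|D_k|\le r\}\le K\beta r\,e^{\sqrt{C_0}\beta r}\,\mathbb E_Qw_k.$$

*Proof.* Under $Q$, each $S_j-S_k$ has mean at most $a_0\sqrt\Delta+2\log C_0$ and variance at most $\Delta$. Thus $\mathbb E_Q(S_{\max}-S_k)\le K\beta$, and Jensen's inequality gives $\mathbb E_Qw_k\ge e^{-K\beta^2}$. We can therefore choose $t$ with
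$$1\vee\beta\sqrt\Delta\le t\le K\beta,\qquad L\varphi(t)\le\mathbb E_Qw_k.$$

For $j\ne k$, let $h_j=(S_j-S_k)/\|m_j-m_k\|$, and let $o_j$ be its gradient, a unit vector. Put $h=\max_{j\ne k}h_j$, and let $j(z)$ be the smallest maximizing index. With $r'=r\sqrt{C_0/\Delta}$,
$$\{|D_k|\le r\}\subset\{|h|\le r'\},\qquad w_k\ge e^{-\beta\sqrt\Delta\,h_+}.$$
The part of $\{|h|\le r'\}$ on which $o_{j(z)}^\top(z-m)>t$ has probability at most
$$\sum_{j\ne k}Q\{|h_j|\le r',\ o_j^\top(z-m)>t\}\le2r'L\varphi(t)\le2r'\,\mathbb E_Qw_k.$$

Let $E$ be the remaining part. For $0\le\sigma\le1/t$, consider the map $\tau_\sigma(z)=z+\sigma o_{j(z)}$. It preserves $j(z)$ and increases $h$ by exactly $\sigma$. It is therefore an injective piecewise translation that maps $E$ into $\{|h-\sigma|\le r'\}$.

Let $\phi_Q$ be the density of $Q$. For $z\in E$,
$$\phi_Q(\tau_\sigma z)\ge e^{-2}\phi_Q(z),\qquad w_k(\tau_\sigma z)\ge e^{-1-\sqrt{C_0}\beta r}.$$
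A change of variables gives
$$Q(E)\le e^{3+\sqrt{C_0}\beta r}\,\mathbb E_Q\big[w_k1\{|h-\sigma|\le r'\}\big].$$
Averaging over $\sigma\in[0,1/t]$ yields $Q(E)\le2r't\,e^{3+\sqrt{C_0}\beta r}\,\mathbb E_Qw_k$. Since $r'\le C_0r$ and $1\le t\le K\beta$, the claim follows. $\square$

**Lemma 11.** *Under Assumption 3, let $G$ be a centered Gaussian vector with covariance at most $\Sigma_w$. Then $\mathbb E\|G\|_\diamond^*\le C\sqrt d$, and $\|G\|_\diamond^*\le C\sqrt d$ with probability at least $1-n^{-3}$.*

*Proof.* Take $\tau^2=2C_0\log(ep/s)$. If $\|h\|_\diamond\le1$, then
$$G^\top h\le\tau\sqrt s+\sqrt{C_0}\Big\{\sum_j(|G_j|-\tau)_+^2\Big\}^{1/2}.$$
Each summand has expectation at most $Cs/p$, which proves the first claim. As a function of a standardized Gaussian vector, $\|G\|_\diamond^*$ is 1-Lipschitz. Gaussian concentration and $d\ge\log n$ give the second claim. $\square$

### B.1 Auxiliary inequalities

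Each of the following standard bounds holds with probability at least $1-2e^{-t}$.

*Bernstein's inequality* (Pinelis and Sakhanenko, 1986). If $V_i$ are i.i.d. centered vectors in a Hilbert space with $\mathbb E\|V_i\|^j\le j!\sigma^2b^{j-2}/2$ for all $j\ge2$, then
$$\Big\|\frac1n\sum_{i=1}^nV_i\Big\|\le C\big(\sigma\sqrt{t/n}+bt/n\big).$$

*Gordon's inequality* (Gordon, 1988). If $\mathbf W$ is an $N\times q$ standard Gaussian matrix, $\mathcal T$ is a subset of the unit sphere and $G\sim\mathcal N(0,I_q)$, then
$$\inf_{x\in\mathcal T}\|\mathbf Wx\|\ge\sqrt{N-1}-\mathbb E\sup_{x\in\mathcal T}G^\top x-\sqrt{2t}.$$

*Singular values* (Davidson and Szarek, 2001). If $q\le N$, every singular value of the same matrix $\mathbf W$ lies within $\sqrt q+\sqrt{2t}$ of $\sqrt N$.
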